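\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\N}{\mathcal{N}}

\newtheorem{dfn}{Definition}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{theo}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\newtheorem{rem}[dfn]{Remark}
\newtheorem{prob}[dfn]{Problem}

\title[The complexity of Vertexnim]{Vertexnim: linear time on undirected graphs and the limits of tractability on digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In {\sc Vertexnim}, each player in turn lowers the weight of the vertex holding a token and slides the token along an arc, and emptied vertices are bypassed. Duch\^ene and Renault computed the winner in time $O(nm)$ on undirected graphs and on digraphs with a loop at every vertex, and they left general digraphs open. We solve the undirected game in time $O(n+m)$. For digraphs, call a vertex \emph{bare} if it has no loop and weight at least $2$, and call an arc \emph{critical} if it enters a bare vertex and its reverse is absent. We give a deterministic $m^{1+o(1)}$ algorithm for all instances with no critical arc or with at most one bare vertex. Both thresholds are sharp: with two bare vertices and one critical arc, the game is PSPACE-complete for weights at most $3$. On general digraphs with weights written in binary, it is EXPTIME-complete. These results hold in normal and in mis\`ere play.
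\end{abstract}

\maketitle

\section{Background and definitions}

The usual vocabulary of combinatorial game theory is used throughout (see \cite{Win}). The \emph{outcome} of a position is $\N$ if the player about to move can force a win, and $\PP$ otherwise. Digraphs have $n$ vertices and $m$ arcs, with loops allowed and no parallel arcs. An undirected graph is identified with the corresponding symmetric digraph. A set of vertices is \emph{closed} if no arc leaves it, and a \emph{sink component} is a closed strongly connected component. In our algorithms, comparing two weights counts as one operation.

Several games place the heaps of Nim on a graph and let a token decide which heap is played next. Fukuyama \cite{fuku} put the heaps on the edges. In Stockman's {\sc Vertex NimG} \cite{Sto} they lie on the vertices, and a turn can be organized in two ways.
\begin{itemize}
\item Under the rule \emph{move then remove}, Burke and George \cite{BG} proved the undirected game PSPACE-hard.
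\item Under the rule \emph{remove then move}, Duch\^ene and Renault \cite{DR} solved the undirected game in time $O(nm)$. Renault and Schmidt \cite{RS} later showed that its mis\`ere version is PSPACE-hard.
\end{itemize}
These games stop when the token is blocked by an empty heap. The following variant, introduced in \cite{DR}, goes on until every heap is empty.

\begin{dfn}
A position $(G,w,u)$ of {\sc Directed vertexnim} consists of a strongly connected digraph $G$, positive integer weights $w$ on its vertices, and the vertex $u$ holding the token. A move replaces $w(u)$ by a smaller non-negative integer and slides the token to an out-neighbor of $u$. If the new weight is $0$, the token must leave $u$, and $u$ is \emph{bypassed}: it disappears, and an arc $(p,s)$ is added whenever $(p,u)$ and $(u,s)$ were arcs with $p,s\neq u$ (possibly $p=s$). The exception is the last vertex, whose emptying ends the game. The player who empties it wins in normal play and loses in mis\`ere play. {\sc Undirected vertexnim} is the case where $G$ is symmetric.
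\end{dfn}

Bypassing preserves strong connectivity and leaves a loop on the last vertex. We assume that a one-vertex instance also has a loop. To \emph{delete} a vertex always means to remove it without adding any arc.

The main theorems of \cite{DR} give the outcome in time $O(nm)$ when $G$ is undirected, and when every vertex of $G$ has a loop. The same paper solves circuits whose weights are all at least $2$, and asks what happens on digraphs where loops are optional. To our knowledge, neither bound has been improved and the question has remained open. Our answer uses the following notions.

\begin{dfn}
A vertex is \emph{light} if its weight is $1$, and \emph{heavy} otherwise. A heavy vertex is a \emph{trap} if it has a loop, and is \emph{bare} otherwise. An arc $(x,y)$ is \emph{critical} if $y$ is bare and $(y,x)$ is not an arc.
\end{dfn}

\begin{theo}\label{thm:main}
Let $G$ be a strongly connected weighted digraph, and let $G^\circ$ be obtained by deleting its traps. Suppose that every strongly connected component of $G^\circ$ contains at most one heavy vertex or contains no critical arc. Then the normal and mis\`ere outcomes of $(G,w,u)$, for all $u$ at once, can be computed deterministically in time $m^{1+o(1)}$. If $G$ is undirected, they can be computed in time $O(n+m)$.
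\end{theo}

Undirected graphs and digraphs with all loops have no critical arc. So Theorem \ref{thm:main} contains both theorems of \cite{DR} and improves both running times. Its hypothesis cannot be weakened to allow two heavy vertices and one critical arc in a component, unless P${}={}$PSPACE (Theorem \ref{thm:pspace}). Without any hypothesis the problem is EXPTIME-complete for binary weights (Theorem \ref{thm:exp}).

Section 2 compares normal and mis\`ere play and gives two reduction rules. Sections 3 and 4 treat the two kinds of components in Theorem \ref{thm:main} and prove its first part. Section 5 deals with undirected graphs, including a linear-time algorithm for Stockman's game. The two hardness results occupy Sections 6 and 7.

\section{Normal and mis\`ere versions}

If all vertices are light, the game lasts exactly $n$ moves and parity decides it. In every other case the convention is irrelevant. This was observed in \cite{DR} for the two classes solved there.

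\begin{prop}\label{prop:misere}
If a position of {\sc Directed vertexnim} has a heavy vertex, then its normal and mis\`ere outcomes are equal.
\end{prop}

\begin{proof}
We use induction on the total weight. Suppose first that $u$ is the only heavy vertex. By lowering $w(u)$ to $0$ or to $1$, the first player chooses the parity of the number of remaining moves, so he wins under both conventions. Otherwise every option still has a heavy vertex, and the induction hypothesis applies to all options.
\end{proof}

We will need to play on digraphs that are not strongly connected. In the \emph{extended game} on an arbitrary weighted digraph $H$, the moves are as before, but every move must end with the token on a remaining vertex. A player with no such move loses. On a strongly connected digraph, this only forbids emptying the last vertex, so the outcome is the mis\`ere outcome. From now on, outcomes refer to the extended game, and \emph{$u$ is $\PP$ in $H$} means that $(H,w,u)$ is a $\PP$ position.

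\begin{lem}\label{lem:closed}
Let $S$ be a closed set of $H$. Each vertex of $S$ has the same outcome in $H$ as in the induced subgraph $H[S]$. Let $T$ be the set of vertices outside $S$ that have an arc to a $\PP$ vertex of $S$. Then the vertices of $T$ are $\N$, and deleting $S\cup T$ does not change the outcome of any other vertex.
\end{lem}

\begin{proof}
The token cannot leave $S$, which gives the first statement. A vertex outside $S$ has no in-neighbor in $S$, so playing on it leaves $H[S]$ unchanged and $S$ closed. Hence the vertices of $T$ are $\N$.

Now consider a move from $u\notin S\cup T$. Any new arc ends at an out-neighbor of $u$, hence not at a $\PP$ vertex of $S$. So $T$ is unchanged, and the move loses if it ends in $S\cup T$. The other moves are exactly the moves from $u$ in $H-(S\cup T)$, and they have the same outcomes in both digraphs by induction on the total weight.
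\end{proof}

Call a vertex $y$ \emph{secure} if it is $\N$ and remains $\N$ however the weights of the other vertices are lowered, those reaching $0$ being bypassed. The argument for traps below is taken from \cite{DR}.

\begin{lem}\label{lem:secure}
Let $H$ be a weighted digraph.
\begin{enumerate}
\item Deleting a secure vertex does not change the outcome of any other vertex.
\item Every trap is secure.
\item The vertices of an entirely light sink component $S$ are $\PP$ if $|S|$ is odd, and $\N$ if $|S|$ is even.
\item If a sink component $S$ with $|S|\geq2$ has exactly one heavy vertex $y$, then $y$ is secure.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $y$ be secure and $u\neq y$. After any move from $u$, the vertex $y$ is still secure, so moves to $y$ lose. The other moves are those of $H-y$, and we conclude by induction on the total weight.

(2) A trap $y$ remains a trap when other weights are lowered, so it suffices to show that it is $\N$. If some move emptying $y$ wins, we are done. Otherwise the first player sets $w(y)=1$ and follows the loop. His opponent is left with exactly the moves that empty $y$, and all of them lose.

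(3) Every play lasts $|S|-1$ moves.

(4) After other weights are lowered, what remains of $S$ is still a sink component. If it is reduced to $y$, then $y$ has become a trap. Otherwise $y$ has an out-neighbor $v\neq y$ in $S$. The first player moves to $v$, and by (3) one of the choices $w(y)=0$ and $w(y)=1$ wins.
\end{proof}

\section{Directed graphs with at most one heavy vertex}

\begin{theo}\label{thm:one}
If $H$ has at most one heavy vertex, then the outcomes of all its vertices can be computed deterministically in time $(n+m)^{1+o(1)}$.
\end{theo}

The algorithm is the following procedure. When all vertices are light, it is the labeling $lo$ of \cite{DR}.

\begin{dfn}\label{def:peel}
A \emph{peeling} of $H$ repeats the following step until no vertex is left. Choose a sink component $S$ of the current digraph.
\begin{itemize}
\item If $S$ is entirely light or consists of a single bare vertex, call it a \emph{block}. If $|S|$ is even, label its vertices $\N$ and delete them. If $|S|$ is odd, label its vertices $\PP$, label $\N$ their in-neighbors outside $S$, and delete all these vertices.
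\item Otherwise, label $\N$ the heavy vertex of $S$ and delete this vertex only.
\end{itemize}
\end{dfn}

We rely on a theorem of van den Brand et al.\ \cite[Theorem 1.8]{vdB}: \emph{there is a deterministic algorithm that explicitly maintains the strongly connected components of a digraph with $m$ arcs under arc deletions, in total time $m\cdot e^{O((\log m)^{5/6}\log\log m)}$}. Using such a structure to remove sink components repeatedly is an idea from the computation of end components in Markov decision processes \cite{CDHS}.

\begin{proof}[Proof of Theorem \ref{thm:one}]
A bare vertex that forms a sink component offers no move, so it is $\PP$. With Lemmas \ref{lem:closed} and \ref{lem:secure}, this shows that each step gives the deleted vertices their correct outcomes and preserves the outcomes of the others. Hence every peeling computes the outcomes.

To implement it, delete a vertex by deleting its arcs from the data structure, which keeps the name of the component of each vertex up to date. For each component we also store the list of its vertices and the number of arcs leaving it. The sink components are those whose counter is zero.

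When a component splits, all its pieces except at most one are renamed, and the data structure pays for listing them. If the remaining piece is not a largest one, it can be listed at no greater cost. We then update the counters by scanning the arcs incident with all pieces but a largest one. A vertex is scanned in this way at most $\log_2 n$ times, since its component is at least halved each time. The total extra cost is $O((n+m)\log n)$.
\end{proof}

\section{Directed graphs without critical arcs}

In this section the number of heavy vertices is arbitrary. Let $L$ be the subgraph of $H$ induced by the light vertices, and fix any peeling of $L$. Some light vertices may belong to no block.

\begin{theo}\label{thm:nocrit}
Suppose that $H$ has no critical arc. Then a vertex is $\PP$ if and only if it belongs to an odd block of $L$ or to the set $K$ defined below. Given the peeling, all outcomes can be computed in time $O(n+m)$.
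\end{theo}

\begin{dfn}\label{def:K}
A bare vertex is \emph{quiet} if it has no in-neighbor in a block and no out-neighbor in an odd block. Let $Q$ be the set of quiet vertices. The set $K\subseteq Q$ is defined by induction on the weight: a vertex $v\in Q$ belongs to $K$ if and only if it has no out-neighbor $y\in K$ with $w(y)<w(v)$.
\end{dfn}

\begin{proof}[Proof of Theorem \ref{thm:nocrit}]
We begin with an observation.
\begin{itemize}
\item[$(*)$] When a vertex $u$ is bypassed, every heavy out-neighbor $s\neq u$ of $u$ is a trap afterwards.
\end{itemize}
Indeed, if $s$ is bare, then $(s,u)$ is an arc because $(u,s)$ is not critical, so $s$ receives a loop. All new arcs end at out-neighbors of $u$, and no move makes a vertex bare. Hence no move creates a critical arc.

Traps are $\N$ by Lemma \ref{lem:secure}. Three cases remain.

\smallskip\noindent
$\bullet$ \emph{Case (1): light vertices.} By $(*)$, a move from a light vertex to a heavy one loses. The other moves from a light vertex are those of $L$. By induction on the total weight, a light vertex has the same outcome in $H$ as in $L$. It is therefore $\PP$ exactly when it lies in an odd block.

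\smallskip\noindent
$\bullet$ \emph{Case (2): moves from a bare vertex $v$ to a light vertex.} We show that one of these moves wins if and only if $v$ is not quiet. In particular, bare vertices outside $Q$ are $\N$.

Let $H_v$ be the subgraph induced by $v$ and the light vertices. It has no critical arc, and the moves under study are exactly the moves from $v$ in $H_v$. Such a move produces the same light subgraph in $H$ and in $H_v$, so by Case (1) it has the same outcome in both. We must thus prove that $v$ is $\PP$ in $H_v$ if and only if it is quiet. Since $H_v$ has one heavy vertex, we can peel it, and $v$ is $\PP$ exactly when $\{v\}$ is a block of this peeling.

Let $S_1,\dots,S_k$ be the blocks of $L$, in order. Call $S_i$ \emph{relevant} if it contains an in-neighbor of $v$, or if it is odd and contains an out-neighbor of $v$. Until the first relevant block is reached, the steps of the peeling of $L$ are valid in $H_v$ and do not delete $v$. If $v$ is quiet, no block is relevant, and $\{v\}$ is left as a last block.

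Otherwise, let $S_i$ be the first relevant block, and consider the digraph that remains just before its deletion. If $S_i$ has no arc to $v$, then it is an odd sink component with an arc from $v$, so $v$ is labeled $\N$. If $S_i$ has an arc to $v$, the reverse arc exists, so $S_i\cup\{v\}$ is strongly connected. Moreover, all arcs leaving $S_i$ end at $v$. Continue the peeling arbitrarily. A block deleted before $v$ is disjoint from $S_i\cup\{v\}$, so it receives no arc from $S_i$. Thus $S_i$ stays intact as long as $v$ is present, and $\{v\}$ is never a block.

\smallskip\noindent
$\bullet$ \emph{Case (3): quiet vertices.} We use induction on the total weight. Let $v\in Q$. Its moves to light vertices lose by Case (2), and so do its moves to traps. Consider a move to a bare vertex $y$, and let $t<w(v)$ be the new weight of $v$. Note that $(y,v)$ is an arc.

If $t=0$, the move loses by $(*)$. If $t=1$, then $S_1,\dots,S_k,\{v\}$ are the blocks of a peeling of the new light subgraph, because no $S_i$ is relevant. As $y$ has an arc to the odd block $\{v\}$, it is not quiet for this peeling. The move loses by Case (2).

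If $t\geq2$, then $L$ and $Q$ are unchanged. Let $K'$ be the set given by Definition \ref{def:K} for the new weights. By Case (2) and the induction hypothesis, the move wins if and only if $y\in K'$. The membership of a vertex depends only on the vertices of strictly smaller weight. Therefore
\begin{equation}\label{eq:K}
z\in K'\iff z\in K\qquad\text{for all } z\in Q\setminus\{v\} \text{ with } w(z)\leq t.
\end{equation}

If $v\notin K$, it has an out-neighbor $y\in K$ with $w(y)<w(v)$. Choosing $t=w(y)$ and moving to $y$ wins by \eqref{eq:K}.

If $v\in K$, then for every $t$, no out-neighbor of $v$ of weight at most $t$ lies in $K$, nor in $K'$ by \eqref{eq:K}. In particular $v\in K'$. An out-neighbor $y\in Q$ with $w(y)>t$ has an arc to $v$, which now has smaller weight, so $y\notin K'$. Hence every move loses.

\smallskip
As for the running time, $Q$ is found by one scan of the arcs. The arcs $(v,y)$ of $H[Q]$ with $w(y)<w(v)$ form an acyclic digraph, and $K$ is obtained by processing it in reverse topological order. No sorting is needed.
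\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, first part]
The case where all vertices are light is decided by parity. Otherwise, by Proposition \ref{prop:misere}, both outcomes are those of the extended game. Label the traps $\N$ and delete them (Lemma \ref{lem:secure}). In linear time, list the strongly connected components $C_1,\dots,C_r$ of $G^\circ$ so that no arc goes from $C_i$ to $C_j$ with $j>i$.

At stage $i$, the earlier components have been deleted, so the remaining part $C_i'$ of $C_i$ is closed. The subgraph it induces has at most one heavy vertex or no critical arc. In the first case we solve it by Theorem \ref{thm:one}. In the second case we peel its light subgraph as in Theorem \ref{thm:one} and apply Theorem \ref{thm:nocrit}. Then Lemma \ref{lem:closed}, with $S=C_i'$, lets us label the set $T$ and delete $S\cup T$.

The subgraphs solved in this way are disjoint, and the rest of the work is linear. Since $n\leq m$, the total time is $m^{1+o(1)}$.
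\end{proof}

\begin{prob}
Can a peeling be computed in linear time? This would make the whole of Theorem \ref{thm:main} linear.
\end{prob}

\section{Undirected graphs}

In the undirected case no dynamic data structure is needed. The next statement completes the proof of Theorem \ref{thm:main}.

\begin{theo}\label{thm:und}
Let $(G,w,u)$ be a position of {\sc Undirected vertexnim} with a heavy vertex. Let $Q$ be the set of bare vertices with no light neighbor, and let $K\subseteq Q$ be as in Definition \ref{def:K}. Under either convention, the position is $\PP$ if and only if $u\in K$ or $u$ lies in a connected component of odd order of the light subgraph. This can be decided for all $u$ in time $O(n+m)$.
\end{theo}

\begin{proof}
The blocks of any peeling of the light subgraph are its connected components, which are found in linear time. Every light vertex lies in a block, so $Q$ is the set of quiet vertices. We conclude by Proposition \ref{prop:misere} and Theorem \ref{thm:nocrit}.
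\end{proof}

\begin{rem}
The set $K$ replaces the labeling $lu$ of \cite{DR}, which repeatedly removes the local minima of $w$ together with their neighbors. The two differ on ties. On the loopless path with weights $2,3,4,4$, the third vertex belongs to $K$ and is $\PP$, whereas $lu$, as printed in the arXiv version of \cite{DR}, labels it $\N$.
\end{rem}

The same improvement holds for Stockman's game. There, vertices are never bypassed, and a player who starts his turn on a vertex of weight $0$, or cannot move the token, loses.

\begin{cor}
On undirected graphs, the normal outcome of {\sc Vertex NimG} under the rule \emph{remove then move} can be computed in time $O(n+m)$.
\end{cor}

\begin{proof}
Let $Q$ be the set of vertices that have no loop or have weight $0$, and define $K\subseteq Q$ by the rule of Definition \ref{def:K}. We show by induction on the total weight that $K$ is the set of $\PP$ vertices. A vertex outside $Q$ is $\N$, since one can empty it and follow the loop. A vertex of weight $0$ is $\PP$ and lies in $K$. A move from any other vertex leaves $Q$ unchanged, and the argument based on \eqref{eq:K} applies, now with any $t\geq0$.
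\end{proof}

\section{Directed graphs with two loopless vertices}

\begin{theo}\label{thm:pspace}
Under either convention, {\sc Directed vertexnim} is PSPACE-complete on instances in which all vertices are light and have a loop, except for two loopless vertices $a$ and $b$. This holds under each of the following further restrictions:
\begin{enumerate}
\item $w(a)=3$, $w(b)=2$, and exactly one arc is critical;
\item $w(a)=w(b)=2$.
\end{enumerate}
\end{theo}

\begin{proof}
A play has $O(n)$ moves, so the problem is in PSPACE. We reduce from the truth of a formula
\[
\exists x_1\forall x_2\cdots\exists x_{N-1}\forall x_N\ (c_1\wedge\dots\wedge c_M),
\]
where the $c_j$ are non-empty clauses. This problem is PSPACE-complete \cite{SM}, and after padding we may assume that $x_N$ occurs in no clause. The variables are set as in the classical reductions for {\sc Geography} \cite{Sch,LS}, but the clauses are checked through the arcs created by bypassing.

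Take the vertices $a$ and $b$, and light vertices with loops $s_i,x_i,\bar x_i,t_i$ for $1\leq i\leq N$ and $c_0,\dots,c_M$. Add the arcs
\[
s_i\to x_i\to t_i,\quad s_i\to\bar x_i\to t_i,\quad t_i\to s_{i+1}\ (i<N),\quad a\to b,\quad c_0\to s_1 .
\]
Add also an arc from $b$ to every $c_j$ with $j\geq0$, and an arc from every $c_j$ with $j\geq1$ to each of its literals. The construction is completed in one of two ways.
\begin{itemize}
\item For (1), add the arcs $t_N\to a$ and $b\to a$. The only critical arc is $(t_N,a)$.
\item For (2), add two light vertices $z$ and $p$ with loops, and the arcs $t_N\to z$, $z\to b$, $z\to p$ and $p\to a$.
\end{itemize}
Both digraphs are strongly connected, and the token starts on $s_1$. Loops on light vertices cannot be used, so we ignore them.

During the first $3N$ moves, the token visits $s_i$, one literal of $x_i$, and $t_i$, for $i=1,\dots,N$. The arcs created meanwhile do not start at vertices visited later in this phase. The first player selects the literal for odd $i$, and the second player for even $i$. Declare the selected literals true. The first player is then to move, from $a$ in construction (1) and from $z$ in construction (2).

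\smallskip\noindent
$\bullet$ In (1), he must go to $b$. If he leaves $w(a)\leq1$, then $b$ is the only heavy vertex and he loses by Lemma \ref{lem:secure}. So we may assume that he leaves $w(a)=2$. In this construction, let $p$ denote the false literal of $x_N$.

\smallskip\noindent
$\bullet$ In (2), if he goes to $p$, his opponent goes to $a$. He must then make $w(a)\leq1$ and go to $b$, which loses for the same reason. So we may assume that he goes from $z$ to $b$.

\smallskip
In both cases the second player now plays on $b$, with $w(a)=w(b)=2$, and must move to $a$ or to some $c_j$. All the $s_i$, all the $t_i$ and all true literals have been bypassed, as well as $z$ in (2). Hence the following facts hold after his move, whether or not he bypasses $b$:
\begin{itemize}
\item $a$ is the only heavy vertex, and it is the only out-neighbor of $p$;
\item $c_0$, every satisfied clause, and every false literal other than $p$ have an arc to $p$;
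\item the out-neighbors of an unsatisfied clause are false literals other than $p$.
\end{itemize}
By Lemma \ref{lem:secure}, the vertex $a$ is $\N$ and can be deleted. Then $\{p\}$ is closed and $p$ is $\PP$. By Lemma \ref{lem:closed}, the in-neighbors of $p$ are $\N$, and they can be deleted together with $p$. An unsatisfied clause is then left with no out-neighbor, so it is $\PP$.

The second player thus has a winning move from $b$ if and only if some clause is unsatisfied. So the first player wins the game if and only if the formula is true.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:pspace} together give a dichotomy.

\begin{cor}
Fix integers $k,r\geq0$. On instances with at most $k$ bare vertices and at most $r$ critical arcs, {\sc Directed vertexnim} is solvable in time $m^{1+o(1)}$ if $k\leq1$ or $r=0$, and is PSPACE-hard otherwise.
\end{cor}

\section{General directed graphs}

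With weights in unary, plays have polynomial length, so the game is PSPACE-complete by Theorem \ref{thm:pspace}. With weights in binary, plays can be exponentially long, and the complexity rises accordingly.

\begin{theo}\label{thm:exp}
Under either convention, {\sc Directed vertexnim} with weights written in binary is EXPTIME-complete.
\end{theo}

The reduction passes through two auxiliary games.

\begin{dfn}
An \emph{arena} is a digraph with a starting node, in which every node is owned by Alice or by Bob. The owner of the node holding the token moves it along an arc, and loses if there is none. Turns need not alternate. We write $\#v$ for the number of visits to $v$ so far.
\begin{itemize}
\item A \emph{constraint game} is an arena with a list of triples $(p,q,k)$, where $k\in\{0,1\}$ and $p,q$ are nodes of out-degree one. No node appears twice in the list, and the nodes that appear are called \emph{constrained}. Alice loses as soon as $\#q>\#p+k$ for some triple.
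\item A \emph{budget game} is an arena in which every node has a budget, which is a positive integer or $\infty$. When the token visits a node, its owner loses if the budget is $0$. Otherwise the budget decreases by one and play goes on.
\end{itemize}
\end{dfn}

The first lemma stores a tape in counters, a standard device for games on vector addition systems (see for instance \cite{CS}).

\begin{lem}\label{lem:constraint}
For every language in EXPTIME, one can map each word in polynomial time to a constraint game and an integer $R$ in binary, such that Alice wins if and only if the word is in the language. Moreover, Alice owns the starting node, every play has at most $R$ visits, and every cycle of the arena contains a constrained node.
\end{lem}

\begin{proof}
EXPTIME is the class of languages accepted by alternating Turing machines in polynomial space \cite{CKS}. Take such a machine, with one tape and a non-halting initial state. By adding a clock, we may assume that every computation halts within exponentially many steps. We also assume that every non-halting configuration has a successor.

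For each cell $j$ and symbol $\sigma$, create nodes $\mathrm{put}_{j,\sigma}$ and $\mathrm{get}_{j,\sigma}$ with the constraint $(\mathrm{put}_{j,\sigma},\mathrm{get}_{j,\sigma},k_{j,\sigma})$. Here $k_{j,\sigma}=1$ if cell $j$ initially contains $\sigma$, and $k_{j,\sigma}=0$ otherwise. Each such node $o$ has a single out-neighbor $\mathrm{ret}_o$. A \emph{call} $\gamma$ of $o$ from a node $\alpha$ to a node $\alpha'$ consists of two new nodes $\mathrm{in}_\gamma$ and $\mathrm{out}_\gamma$, the arcs
\[
\alpha\to\mathrm{in}_\gamma\to o,\qquad \mathrm{ret}_o\to\mathrm{out}_\gamma\to\alpha',
\]
and the constraint $(\mathrm{in}_\gamma,\mathrm{out}_\gamma,0)$. All the nodes created so far belong to Alice.

For each state $r$ and cell $j$, create a node $[r,j]$. If $r$ is halting, this node has no out-neighbor, and it belongs to Bob if $r$ accepts and to Alice if $r$ rejects. Otherwise it belongs to Alice, and for each symbol $\sigma$ there is a call of $\mathrm{get}_{j,\sigma}$ from $[r,j]$ to a new node $[r,j,\sigma]$. The latter belongs to Alice if $r$ is existential, and to Bob if $r$ is universal. For each transition from $(r,\sigma)$ that writes $\sigma'$, enters state $r'$ and moves the head to a cell $j'$ within the space bound, there is a call of $\mathrm{put}_{j,\sigma'}$ from $[r,j,\sigma]$ to $[r',j']$. The starting node is given by the initial state and head position.

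As long as no constraint is violated, two properties hold by induction whenever the token is on a node $[r,j]$. First, $\#\mathrm{in}_\gamma=\#\mathrm{out}_\gamma$ for every call $\gamma$. Second, $k_{i,\sigma}+\#\mathrm{put}_{i,\sigma}-\#\mathrm{get}_{i,\sigma}$ equals $1$ if cell $i$ currently contains $\sigma$, and $0$ otherwise. Indeed, Alice violates a constraint exactly when she leaves $\mathrm{ret}_o$ through a call other than the one just entered, or announces a symbol that is not under the head.

So the play follows a computation, with Alice making the existential choices and Bob the universal ones. A step of the machine takes ten visits, which gives $R$. Finally, every arc has a constrained end.
\end{proof}

We next enforce the constraints with budgets. Bob may at any time start a race between the two nodes of a constraint, and three nodes of budget $1$ prevent him from abandoning it.

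\begin{lem}\label{lem:budget}
It is EXPTIME-hard to decide the winner of a budget game with finite budgets written in binary, even if Alice owns the starting node and the two ends of each arc have different owners.
\end{lem}

\begin{proof}
Start from a game given by Lemma \ref{lem:constraint}. Unconstrained nodes receive the budget $\infty$. For each triple $(p,q,k)$, give $p$ to Bob with budget $R$, and $q$ to Alice with budget $R+k$. For a constrained node $v$, let $v^+$ be its out-neighbor and $v^*$ the other node of its triple. Replace the arc $(v,v^+)$ by an arc $(v,d_v)$, and add six nodes:
\[
\begin{array}{c|c|c|l}
\text{node}&\text{owner}&\text{budget}&\text{out-neighbors}\\ \hline
d_v&\text{Bob}&\infty&n_v,\ t_v\\
n_v&\text{Alice}&\infty&v^+,\ \text{and } e_y \text{ for every constrained } y\\
t_v&\text{Alice}&\infty&v^*,\ g_v\\
g_v&\text{Alice}&1&f_v\\
e_v&\text{Alice}&1&f_v\\
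f_v&\text{Bob}&1&e_v,\ v^*
\end{array}
\]
The route $v,d_v,n_v,v^+$ imitates the old arc. We say that Bob \emph{tests} when he moves to a node $t_v$. No budget fails during the imitation of a play of the constraint game, since such a play has at most $R$ visits. Below, $P$ and $P'$ denote the remaining budgets of $p$ and $q$ at the first test, so that $P'-P=k+\#p-\#q$.

\smallskip\noindent
$\bullet$ \emph{Suppose that Alice wins the constraint game.} She imitates her strategy, and wins if Bob never tests. Suppose that he first tests at $d_v$, and let $(p,q,k)$ be the triple containing $v$. Alice moves through $g_v$ to $f_v$, whose budget drops to $0$. If Bob now goes to $e_v$, he loses on returning to $f_v$. So he goes to $v^*$.

From then on, Alice moves from any $t_y$ directly to $y^*$. From any $n_y$ she moves to $e_v$ and then to $f_v$, which wins. Bob must therefore keep testing, and the token visits $p$ and $q$ alternately.

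No constraint has been violated before the first test, so $P'\geq P$. If $v=q$, the race starts with $p$, and the $(P+1)$-th visit to $p$ comes after $P\leq P'$ visits to $q$. If $v=p$, then $P'\geq P+1$, because the constraint already held before the latest visit to $p$. The race starts with $q$, and the $(P+1)$-th visit to $p$ comes after $P+1\leq P'$ visits to $q$. In both cases Bob's budget fails first.

\smallskip\noindent
$\bullet$ \emph{Suppose that Bob wins the constraint game.} He imitates his strategy without testing. If Alice moves from some $n_v$ to some $e_y$, Bob returns from $f_y$ to $e_y$ and she loses. So we may assume that the imitation goes on until she has no move, and loses, or until a visit to some $q$ violates a constraint $(p,q,k)$.

From that moment Bob always tests, and moves from any $f_y$ to $y^*$. A node $f_y$ can now be reached only through $g_y$, so Alice would lose before a second visit to it. The token visits $p,q,p,q,\dots$, and $P'=P-1$. The $(P'+1)$-th visit to $q$ comes after $P$ visits to $p$, so Alice's budget fails first.

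\smallskip
It remains to normalize the game. Subdivide each arc whose ends have the same owner by a node of the other player, with budget $\infty$. Every cycle contains a node of finite budget. Hence, if $B$ is the sum of the finite budgets, no node of infinite budget is visited more than $B+1$ times, and we can replace $\infty$ by $B+1$.
\end{proof}

In {\sc Vertexnim}, a player might profit from emptying a vertex early, since this changes who plays where. The last step of the reduction removes this possibility by replacing each node with a path on three vertices.

\begin{proof}[Proof of Theorem \ref{thm:exp}]
The digraph reached during a play depends only on the set of bypassed vertices: its arcs are given by the walks whose internal vertices are all bypassed. There are thus at most $n\prod_v(w(v)+1)$ positions, and backward induction solves the game in exponential time.

Take a budget game as in Lemma \ref{lem:budget}, with budgets $\beta$ and starting node $v_0$. We build a digraph $H$. Each node $v$ becomes a \emph{gadget}
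\[
x_v\leftrightarrow y_v\leftrightarrow z_v,\qquad w(x_v)=\beta(v)+4,\quad w(y_v)=\beta(v)+2,\quad w(z_v)=\beta(v),
\]
and each arc $(v,v')$ becomes an arc $(z_v,x_{v'})$. The token starts on $x_{v_0}$, and Alice moves first. We show that the winner $W$ of the budget game wins the extended game on $H$.

Player $W$ maintains a simulated play that follows his winning strategy, in which $v$ is visited whenever the token enters gadget $v$. If he is ever to play on a trap, he wins by Lemma \ref{lem:secure}. In all other situations he lowers the current weight by exactly one and moves as follows:
\begin{itemize}
\item if he owns $v$, from $x_v$ to $y_v$, and from $z_v$ to the vertex $x_{v'}$ prescribed by his strategy;
\item if his opponent owns $v$, from $y_v$ to $x_v$ if $x_v$ is light, and from $y_v$ to $z_v$ otherwise.
\end{itemize}
We check that, until $W$ gets to play on a trap, these moves are legal and all the vertices $x_v$ are heavy whenever the token changes gadgets. Then a gadget is always entered at $x_v$, with the owner of $v$ to move, and bypassing $y_v$ or $z_v$ only creates arcs that start in gadget $v$. Bypassed vertices are counted with weight $0$.

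\smallskip\noindent
$\bullet$ \emph{Case (1): $W$ owns $v$.} If $y_v$ is present when $W$ plays on $x_v$, his move is followed by a move of the opponent on $y_v$. Hence $w(x_v)\geq w(y_v)+2$ whenever $W$ is to play on $x_v$. So $x_v$ stays heavy, and it is a trap as soon as $y_v$ is bypassed.

Only $W$ plays on $z_v$, once per passage. So on entry, $w(z_v)$ equals the simulated budget of $v$. Since the simulated strategy is winning, this budget is positive and the strategy prescribes a move. From $y_v$ the opponent can only go to $x_v$ or to $z_v$, and in both cases $W$ has his move.

\smallskip\noindent
$\bullet$ \emph{Case (2): the opponent owns $v$.} Here only $W$ plays on $y_v$, and each of his moves to $z_v$ is followed by a decrease of $w(z_v)$. Hence $w(y_v)\geq w(z_v)+2$ whenever $W$ is to play on $y_v$, apart from the return from a light $x_v$ treated below. If $z_v$ or $x_v$ has been bypassed, then $y_v$ is a trap. Otherwise $w(y_v)\geq3$, and $y_v$ is still heavy after $W$'s move.

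The opponent can move from $x_v$ only to $y_v$. If he has made $x_v$ light, $W$ sends the token back to $x_v$. The opponent must then bypass $x_v$ and move to $y_v$, which has become a trap.

From $z_v$, the opponent either returns to $y_v$ or leaves along an arc of the arena. Each departure lowers $w(z_v)$ by at least one, so on entry $w(z_v)$ is at most the simulated budget of $v$. In particular he cannot leave when this budget is $0$, and each of his departures is a legal move of the simulated play.

\smallskip
Thus $W$ is never left without a move. As the game is finite, he wins it.

Finally, add to $H$ a trap joined in both directions to every vertex. The resulting digraph is strongly connected. By Lemma \ref{lem:secure} and Proposition \ref{prop:misere}, its normal and mis\`ere outcomes at $x_{v_0}$ equal the outcome of $x_{v_0}$ in $H$.
\end{proof}

It was conjectured in \cite{DR} that Stockman's game on digraphs is at least as hard as {\sc Geography}. Lemma \ref{lem:budget} gives a stronger statement.

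\begin{cor}
In normal play, {\sc Vertex NimG} under the rule \emph{remove then move} is EXPTIME-complete on bipartite digraphs with weights written in binary.
\end{cor}

\begin{proof}
Membership follows by counting positions. For hardness, use the arena of Lemma \ref{lem:budget}, with the budgets as weights. The winner of the budget game follows his strategy and removes one unit at each turn. The weights of his own vertices then equal the simulated budgets, and those of his opponent never exceed them. Hence he wins.
\end{proof}

\begin{prob}
Our results do not cover circuits in which light and bare vertices are mixed arbitrarily, a case already left open in \cite{DR}. Can it be solved in polynomial time?
\end{prob}

\section*{Conclusion}

{\sc Undirected vertexnim} is solvable in linear time. On digraphs, the difficulty comes from one-way arcs entering loopless heavy vertices. The game is solvable in almost linear time when there is no such arc or at most one such vertex, and it is PSPACE-hard with one such arc and two such vertices. The hope expressed in \cite{DR} that the game stays tractable when loops become optional is therefore not fulfilled. Since P differs from EXPTIME, Theorem \ref{thm:exp} shows unconditionally that no polynomial-time algorithm exists for general digraphs with binary weights. It would be interesting to know whether the races of Section 7 can be carried over to undirected games. In particular, Burke and George \cite{BG} ask whether their \emph{move then remove} game with binary weights belongs to PSPACE.

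\begin{thebibliography}{99}

\bibitem{Win} E. R. Berlekamp, J. H. Conway and R. K. Guy, \emph{Winning Ways for Your Mathematical Plays}, vol.~1, 2nd ed., A K Peters, 2001.

\bibitem{vdB} J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, M. Probst Gutenberg and S. Sachdeva, Almost-linear time algorithms for decremental graphs: min-cost flow from duality, \emph{Proc. FOCS 2024}; arXiv:2407.10830.

\bibitem{BG} K. Burke and O. George, A PSPACE-complete graph Nim, arXiv:1101.1507.

\bibitem{CKS} A. K. Chandra, D. C. Kozen and L. J. Stockmeyer, Alternation, \emph{J. ACM} 28 (1981), 114--133.

\bibitem{CDHS} K. Chatterjee, W. Dvo\v{r}\'ak, M. Henzinger and A. Svozil, Near-linear time algorithms for Streett objectives in graphs and MDPs, \emph{Proc. CONCUR 2019}; arXiv:1909.05539.

\bibitem{CS} J.-B. Courtois and S. Schmitz, Alternating vector addition systems with states, \emph{Proc. MFCS 2014}.

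\bibitem{DR} E. Duch\^ene and G. Renault, Vertex Nim played on graphs, \emph{Theoret. Comput. Sci.} 516 (2014), 20--27; arXiv:1208.0722.

\bibitem{fuku} M. Fukuyama, A Nim game played on graphs, \emph{Theoret. Comput. Sci.} 304 (2003), 387--399.

\bibitem{LS} D. Lichtenstein and M. Sipser, Go is polynomial-space hard, \emph{J. ACM} 27 (1980), 393--401.

\bibitem{RS} G. Renault and S. Schmidt, On the complexity of the mis\`ere version of three games played on graphs, arXiv:1401.0400.

\bibitem{Sch} T. J. Schaefer, On the complexity of some two-person perfect-information games, \emph{J. Comput. System Sci.} 16 (1978), 185--225.

\bibitem{Sto} G. Stockman, The game of Nim on graphs: NimG, presentation, 2004.

\bibitem{SM} L. J. Stockmeyer and A. R. Meyer, Word problems requiring exponential time, \emph{Proc. STOC 1973}, 1--9.

\end{thebibliography}

\end{document}
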